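# Polynomial Length and O(1/δ) Complexity of Iteratively Reweighted Logarithmic Schatten-*p* Minimization for Matrix and Tensor Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patch-based restoration of 3D images repeatedly calls the iteratively reweighted Schatten-$p$ minimization (IRSpM) algorithm on a denoising problem with a logarithmic Schatten-$p$ penalty. Lu et al. proved that its accumulation points are stationary. In this paper, we prove under the same hypotheses (fixed data, exact thresholding, proximal parameter $\mu>1$) that the whole sequence converges from every initial point, and that its total length is at most $56\sqrt{\mu/(\mu-1)}\,l\,r^{3/2}R$. Here $l$ is the smaller matrix dimension, $r\le l$ is the largest rank of an iterate, and $R$ bounds the spectral norms of the data and the initial point. The bound involves no spectral gap, no Kurdyka–Łojasiewicz constant and no penalty parameter. It gives worst-case complexity $O(1/\delta)$ for reaching a step of size $\delta$, and it extends to the tensor algorithm. For one choice of the penalty parameters $\tau,\varepsilon$, every $p$ and $\mu$, and all small $\delta$, we construct inputs with $R\le2$ that need more than $r(l-r)/(26\delta)$ iterations. Thus, for fixed $\mu$ and $r\le l/2$, the upper bound is optimal up to a factor $O(\sqrt r)$.

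**Keywords:** low-rank regularization, iterative reweighting, trajectory length, worst-case complexity.

## 1 Introduction

Groups of similar patches in a clean image have nearly low rank, and many restoration methods shrink their singular values with adaptive weights. For 3D Poissonian deblurring, Lu et al. [1] introduced the logarithmic Schatten-$p$ (log-$S_p$) problem

$$\min_{X}\ \Psi(X)=\frac12\|X-Y\|_F^2+\tau\sum_{a=1}^{l}\log\big(\sigma_a^p(X)+\varepsilon\big),\tag{1}$$

where $Y$ is an $m\times n$ matrix, $l=\min\{m,n\}$, $\tau,\varepsilon>0$ and $0<p\le1$. They solved it by the IRSpM algorithm, which builds on weighted Schatten-$p$ thresholding [2]. Their deblurring method starts each call from the previous output, so the singular vectors of the initial point generally differ from those of $Y$. Their main theorem [1, Theorems 3.11 and 3.13] states that the iterates are bounded, the steps tend to zero, and the accumulation points are stationary.

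Subsequential convergence of related methods was proved in [3, 4]. With the Kurdyka–Łojasiewicz (KL) property, Sun et al. [5] obtained convergence of the whole sequence for a reweighted nuclear norm method. Wang et al. [6] obtained rank identification and local rates, and Shen et al. [7] obtained rates for an SVD-free method. These works allow more general losses, but KL constants depend on the instance and are not explicit. For $p=1$, Prater-Bennette et al. [8] determined the limit of scalar reweighting. Recently, Wang et al. [9] proved global linear convergence for denoising when the derivative of the penalty has Lipschitz constant below one. That condition makes the objective strongly convex, and for (1) it means $p=1$ and $\tau<\varepsilon^2$.

Outside the convex regime, the explicit global estimate available for IRSpM comes from sufficient decrease [1, Proposition 3.10]. It allows $O(\delta^{-2})$ steps longer than $\delta$. Uniform length bounds are known for gradient methods on definable functions, with unspecified constants [10], and for polynomial gradient flows, with constants exponential in the dimension [11]. We know of no earlier bound for nonconvex singular value reweighting that is polynomial in the dimension and uniform over bounded data. The obstacle is that (1) can have exponentially many critical values, which can lie arbitrarily close together.

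In this paper, we split the descent of IRSpM into a family of inequalities, one for each level $c\ge0$ of the spectrum of $Y$. At a fixed level, the iteration can slow down only near $O(r^2)$ values of the corresponding Lyapunov function. The family is modeled on Kruzhkov's entropies [12], their discrete versions for monotone schemes [13], and the functionals of Novick-Cohen and Pego for nonmonotone nonlinearities [14]. The final summation follows Łojasiewicz's length argument [15].

Our contributions are the following.

- We show that, for fixed real or complex data and exact thresholding, IRSpM converges from every initial point with length at most $56\sqrt{\mu/(\mu-1)}\,l\,r^{3/2}R$. Hence only $O(1/\delta)$ steps are longer than $\delta$ (Theorem 3.3). The tensor version is Theorem 3.5.
- We prove a lower bound of $r(l-r)/(26\delta)$ iterations for $\tau=1/2$, $\varepsilon=1/16$ and small $\delta$ (Theorem 4.2). So the order in $\delta$ is optimal, and for bounded rank the order in $l$ is optimal too.

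These results concern the iteration from an arbitrary warm start. Its limit need not minimize (1); a global minimizer can be computed from the SVD of $Y$ [16]. We do not analyze the outer deblurring loop of [1].

Section 2 describes the iteration and its thresholding rule. Section 3 contains the convergence analysis, section 4 the lower bound, and section 5 the conclusion.

## 2 The IRSpM Iteration and Its Thresholding Rule

### 2.1 Preliminaries on singular values

Matrices may be real or complex, since the Fourier slices of a real tensor are complex. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$, $t_+=\max\{t,0\}$ and $0^0=1$. Singular values are in nonincreasing order, and SVD factors have $l$ orthonormal columns. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$.

**Lemma 2.1** (Lidskii–Mirsky; see [17, Section 3.4]). *For matrices $A,B$ of the same size and $J\subset\{1,\dots,l\}$,*

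$$\sum_{a\in J}|\sigma_a(A+B)-\sigma_a(A)|\le\sum_{i=1}^{|J|}\sigma_i(B).$$

*Moreover, $\|\sigma(A+B)-\sigma(A)\|_2\le\|B\|_F$.*

### 2.2 The iteration

Fix $\mu>1$, and put $\nu=\mu-1$ and $\lambda(x)=\tau/(x^p+\varepsilon)$. The function $\lambda$ is positive, continuous, nonincreasing and convex on $[0,\infty)$. For $\omega,x\ge0$, let $T(\omega,x)$ be the smallest minimizer of

$$\frac\mu2t^2-\omega t+\lambda(x)t^p,\qquad t\ge0.$$

Then Algorithm 2 of [1] reads

$$\nu X^k+Y=U\operatorname{Diag}(\omega)V^H,\qquad X^{k+1}=U\operatorname{Diag}\big(T(\omega_a,\sigma_a(X^k))\big)_{a=1}^{l}V^H.\tag{2}$$

The first equation is an SVD, and any choice of it is allowed. As in the analysis of [1], all operations are exact.

### 2.3 The thresholding rule and its properties

Define

$$\vartheta(x)=\Big(\frac{2(1-p)\lambda(x)}{\mu}\Big)^{\frac1{2-p}},\qquad \Omega(t,x)=\mu\hat t+p\lambda(x)\hat t^{\,p-1},\quad \hat t=\max\{t,\vartheta(x)\}.$$

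We use the generalized soft-thresholding formula ([18]; see also [1, Lemma 3.1]). It says that $T(\omega,x)=0$ if $\omega\le\Omega(0,x)$, and that otherwise $T(\omega,x)$ is the unique $t>\vartheta(x)$ with $\Omega(t,x)=\omega$. We also set

$$\psi(t)=t+p\lambda(t)t^{p-1}\quad(t>0),\qquad \chi(t)=\Omega(t,t)-\nu t\quad(t\ge0).$$

**Lemma 2.2.** *The following assertions hold:*

*(i) $\Omega$ is continuous, nondecreasing and $\mu$-Lipschitz in $t$, and nonincreasing in $x$.*

*(ii) For $t\ge0$, $T(\omega,x)>t$ if and only if $\omega>\Omega(t,x)$. Moreover, $T$ is nondecreasing in both arguments, and $T(\omega,x)\le\omega/\mu$.*

*(iii) For each $c\ge0$, the set $\{t\ge0:\chi(t)\le c\}$ is empty or a compact interval.*

*Proof.* (i) The case $p=1$ is clear. Let $p<1$. For $t>\vartheta(x)$ we have $\partial_t\Omega=\mu-p(1-p)\lambda(x)t^{p-2}\in[\mu/2,\mu]$. For $t\le\vartheta(x)$ we have $\Omega=\mu\frac{2-p}{2-2p}\vartheta(x)$. The two expressions for $\Omega$ agree at $t=\vartheta(x)$, and both increase with $\lambda(x)$.

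(ii) This follows from the thresholding formula, (i), and $\Omega(t,x)\ge\mu t$.

(iii) Since $\vartheta$ is continuous and nonincreasing, it has a unique fixed point $t_0\ge0$. On $[0,t_0]$ the function $\chi$ is decreasing. For $t>t_0$ it equals $\psi$. This is convex, because a product of positive nonincreasing convex functions is convex. Hence $\chi$ is first nonincreasing and then nondecreasing. It is also continuous and tends to infinity. □

Write the interval in (iii) as $[t_-,t_+]$, with $t_-=t_+=0$ if it is empty. Put

$$G_c(t)=\int_0^t\mathbf 1\{\chi(u)>c\}\,du,\qquad \mathcal I_c=\{0,\ t_-,\ t_--t_+\}.$$

The function $G_c$ has at most three linear pieces, and

$$G_c(t)-t\,\mathbf 1\{\chi(t)>c\}\in\mathcal I_c\qquad(t\ge0).\tag{3}$$

**Lemma 2.3.** *Let $\omega,x,c\ge0$, $x'=T(\omega,x)$, $\eta=\omega-\nu x$, $s=\omega-\nu x'$ and $f=\mathbf 1\{s>c\}$. Define*

$$d=G_c(x)-G_c(x')+\frac{(\eta-c)_+-(s-c)_+}{\nu}.$$

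*Then $d\ge0$. If $d<|s-c|/\mu$, then $\operatorname{dist}(G_c(x')-fx',\mathcal I_c)\le d$.*

*Proof.* We have

$$d=\int_x^{x'}\big(\mathbf 1\{\omega-\nu t>c\}-\mathbf 1\{\chi(t)>c\}\big)\,dt.$$

For $x<t<x'$, Lemma 2.2 gives $\omega>\Omega(t,x)\ge\Omega(t,t)$, so $\omega-\nu t>\chi(t)$. For $x'<t<x$, it gives $\omega\le\Omega(t,x)\le\Omega(t,t)$, so $\omega-\nu t\le\chi(t)$. In both cases, $d$ is the measure of the set of points between $x$ and $x'$ where the two indicators differ. Thus $d\ge0$.

The second claim is trivial if $x'=0$. If $x'>0$, then $s=\Omega(x',x)-\nu x'$. The slopes of $t\mapsto\Omega(t,x)-\nu t$ lie in $[-\nu,1]$, so

$$|\chi(x)-s|\le\mu|x-x'|.\tag{4}$$

Let $J$ consist of the points $t$ between $x$ and $x'$, endpoints included, with $|t-x'|<|s-c|/\mu$. On $J$ the first indicator equals $f$. The second equals $f$ at some point of $J$. Indeed, if $x\in J$, this holds at $x$ by (4). Otherwise $J$ has length $|s-c|/\mu>d$, so the indicators cannot differ on all of $J$.

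Let $t_*$ be the point nearest to $x'$ in the closure of $\{t\in J:\mathbf 1\{\chi(t)>c\}=f\}$. The indicators differ strictly between $t_*$ and $x'$, so $|t_*-x'|\le d$. By (3) and continuity, $G_c(t_*)-ft_*\in\mathcal I_c$. The claim follows because $t\mapsto G_c(t)-ft$ is $1$-Lipschitz. □

## 3 Convergence Analysis with an Explicit Length Bound

We prove the descent inequalities in subsection 3.1 and the main theorem in subsection 3.2. Subsection 3.3 treats tensors.

### 3.1 Descent at every level

Fix an SVD $Y=\sum_iy_i\tilde u_i\tilde v_i^H$, and set $y_0=\infty$ and $y_{l+1}=0$. Put

$$E_j=\sum_{i\le j}\tilde u_i\tilde v_i^H\quad(0\le j\le l),\qquad g_j=y_j-y_{j+1}\quad(1\le j\le l).$$

Then $Y=\sum_jg_jE_j$. We call $(j,c)$ *admissible* if $c$ is finite and $y_{j+1}\le c\le y_j$. For such a pair, define

$$L_{j,c}(X)=\sum_aG_c(\sigma_a(X))-\langle X,E_j\rangle,\qquad \Gamma_{j,c}(S)=\sum_a(\sigma_a(S)-c)_++cj-\langle S,E_j\rangle .$$

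At step $k$ of (2), write $x_a=\sigma_a(X^k)$ and $x_a'=T(\omega_a,x_a)$. By Lemma 2.2(ii), $x'=\sigma(X^{k+1})$. Let $\eta_a,s_a,f_a,d_a$ be the quantities of Lemma 2.3 for $(\omega_a,x_a,c)$. Then $s_a\ge0$, and

$$S^k:=U\operatorname{Diag}(s)V^H\quad\text{satisfies}\quad \nu(X^{k+1}-X^k)=Y-S^k.\tag{5}$$

The $s_a$ are the singular values of $S^k$, possibly in another order. Finally, let $\pi_a=\langle u_av_a^H,E_j\rangle$, where $u_a,v_a$ are the columns of $U,V$.

**Proposition 3.1.** *For every admissible $(j,c)$ and every $k$,*

$$L_{j,c}(X^k)-L_{j,c}(X^{k+1})\ge\frac1\nu\Gamma_{j,c}(S^k)+\sum_ad_a,\tag{6}$$

$$\Gamma_{j,c}(S^k)\ge\sum_a|s_a-c|\,|f_a-\pi_a|\ge0.\tag{7}$$

*Proof.* By the definition of $d_a$ and (5), $\nu$ times the left side of (6) equals

$$\nu\sum_ad_a+\sum_a(s_a-c)_+-\sum_a(\eta_a-c)_++\sum_{i\le j}y_i-\langle S^k,E_j\rangle .$$

Note that $\eta_a=\sigma_a(\nu X^k+Y)-\sigma_a(\nu X^k)$. Lemma 2.1 with $J=\{a:\eta_a>c\}$, followed by admissibility, gives

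$$\sum_a(\eta_a-c)_+\le\sum_{i\le|J|}(y_i-c)\le\sum_{i\le j}y_i-cj.$$

This proves (6).

Next, $|\pi_a|\le1$, and the Cauchy–Schwarz inequality gives

$$\sum_a|\pi_a|\le\sum_{i\le j}\sum_a|u_a^H\tilde u_i|\,|\tilde v_i^Hv_a|\le j.$$

Hence $\Gamma_{j,c}(S^k)\ge\sum_a[(s_a-c)_++c|\pi_a|-s_a\pi_a]$. The $a$-th term is at least $(s_a-c)(1-\pi_a)$ if $s_a>c$, and at least $(c-s_a)|\pi_a|$ otherwise. This proves (7). □

### 3.2 Convergence analysis of the IRSpM algorithm

First, we fix a measure of stationarity.

**Definition 3.2.** *A matrix $X$ is critical for the data $\hat Y$ if there are an SVD $X=U\operatorname{Diag}(\sigma(X))V^H$ and a vector $\hat s$ with $\hat Y=U\operatorname{Diag}(\hat s)V^H$, such that*

$$\hat s_a=\psi(\sigma_a(X))\ \text{ if }\sigma_a(X)>0,\qquad 0\le\hat s_a\le\chi(0)\ \text{ otherwise}.$$

*The residual $\rho(X)$ is the infimum of $\|\hat Y-Y\|_F$ over all such $\hat Y$.*

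If $X$ is critical for $Y$, multiplying $X-Y$ by the singular vectors with $\sigma_a(X)>0$ shows that $X$ is stationary in the sense of [1, Definition 3.8]. For real matrices, the subdifferential formula of [19, Theorem 7.1] also gives $\operatorname{dist}(0,\partial\Psi(X))\le\rho(X)$.

Second, we state and prove the main result.

**Theorem 3.3.** *Let $0<p\le1$, $\tau,\varepsilon>0$ and $\mu>1$. Let $\{X^k\}$ be generated by (2) from arbitrary $Y$ and $X^0$. Put*

$$R=\max\{\|X^0\|_2,\|Y\|_2\},\qquad r=\max_k\operatorname{rank}(X^k)\le l,\qquad \Lambda=56\sqrt{\frac{\mu}{\mu-1}}\;l\,r^{3/2}R .$$

*Then the following assertions hold:*

*(i) $\|X^k\|_2\le R$ for all $k$.*

*(ii) $\sum_{k=0}^\infty\|X^{k+1}-X^k\|_F\le\Lambda$. In particular, for every $\delta>0$, at most $\Lambda/\delta$ steps are longer than $\delta$.*

*(iii) The whole sequence converges, and its limit is critical for $Y$.*

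*(iv) $\sum_{k=1}^\infty\rho(X^k)\le(\mu-1+K)\Lambda$, where $K=\tau\varepsilon^{-2}\vartheta(R)^{2p-2}$.*

*Proof.* (i) By Lemma 2.2(ii), $\|X^{k+1}\|_2\le(\nu\|X^k\|_2+\|Y\|_2)/\mu$. The claim follows by induction.

(ii) We may assume $r\ge1$. Put $M=3rR$. Since $0\le G_c(t)\le t$ and $|\langle X,E_j\rangle|\le\|X\|_*$, all values $L_{j,c}(X^k)$ lie in $[-rR,2rR]$. Proposition 3.1 therefore gives

$$\sum_k\Gamma_{j,c}(S^k)\le\nu M\qquad\text{for every admissible }(j,c).\tag{8}$$

*Step 1: splitting a step.* Define

$$e_i^k=|\sigma_i(S^k)-y_i|,\qquad e^k_{l+1}=0,\qquad \kappa_j^k=\sum_{i\le j}\sigma_i(S^k)-\langle S^k,E_j\rangle .$$

We have $\kappa_j^k\ge0$, because $|\pi_a|\le1$ and $\sum_a|\pi_a|\le j$. Expanding the square and using $Y=\sum_jg_jE_j$ gives

$$\|Y-S^k\|_F^2=\sum_i(e_i^k)^2+2\sum_jg_j\kappa_j^k.$$

By (5),

$$\|X^{k+1}-X^k\|_F\le\frac1\nu\sum_{i=1}^le_i^k+\frac1\nu\sum_{j=1}^l\sqrt{2g_j\kappa_j^k}.\tag{9}$$

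We also have the identity

$$\Gamma_{j,c}(S^k)=\kappa_j^k+\sum_{i\le j}(c-\sigma_i(S^k))_++\sum_{i>j}(\sigma_i(S^k)-c)_+.\tag{10}$$

It shows that $e_i^k\le\Gamma_{i,y_i}(S^k)+\Gamma_{i-1,y_i}(S^k)$. Hence, by (8),

$$\sum_ke_i^k\le2\nu M.\tag{11}$$

Now fix $j$ with $g:=g_j>0$, and take $c=(y_j+y_{j+1})/2$. Write

$$L_k=L_{j,c}(X^k),\qquad \Delta_k=L_k-L_{k+1},\qquad \alpha_k=\frac1\nu\sqrt{2g\kappa_j^k}.$$

Then $\Delta_k\ge0$ and $\sum_k\Delta_k\le M$. By (6) and (10),

$$\alpha_k\le\sqrt{2g\Delta_k/\nu}.\tag{12}$$

*Step 2: exceptional indices.* By (12) and the Cauchy–Schwarz inequality, the sum of $\alpha_k$ over any $N$ indices is at most $\sqrt{2gNM/\nu}$. We apply this to two classes.

The first class consists of the $k$ with $\min_a|s_a-c|<g/4$. For such $k$, some $\sigma_i(S^k)$ lies in $(y_{j+1}+g/4,\,y_j-g/4)$. Then $e_j^k>g/4$ if $i\le j$, and $e_{j+1}^k>g/4$ if $i>j$. By (11), there are at most $16\nu M/g$ such indices. They contribute at most $4\sqrt2\,M$.

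The second class consists of the $k$ with $\Delta_k\ge g/(4\mu)$. There are at most $4\mu M/g$ of them. They contribute at most $2\sqrt{2\mu/\nu}\,M$.

*Step 3: the remaining indices.* Let $\mathcal B$ be the set of sums of $r$ elements of $\mathcal I_c$, with repetition allowed. Then $|\mathcal B|\le\binom{r+2}{2}\le3r^2$. For $k$ in neither class, write

$$L_{k+1}=\sum_{a\le r}\big(G_c(x_a')-f_ax_a'\big)+\sum_{a\le r}x_a'(f_a-\pi_a).$$

By (6), $d_a\le\Delta_k<g/(4\mu)\le|s_a-c|/\mu$ for every $a$. So Lemma 2.3 applies, and the first sum is within $\sum_ad_a\le\Delta_k$ of $\mathcal B$. By (i), (7) and (6), the second sum has absolute value at most

$$\frac{4R}{g}\Gamma_{j,c}(S^k)\le\frac{4R\nu}{g}\Delta_k .$$

Since $g\le R$, every $t\in[L_{k+1},L_k]$ satisfies

$$\operatorname{dist}(t,\mathcal B)\le2\Delta_k+\frac{4R\nu}{g}\Delta_k\le\frac{4\mu R}{g}\Delta_k .$$

Together with (12), this yields

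$$\alpha_k\le\sqrt{\frac{8\mu R}{\nu}}\int_{L_{k+1}}^{L_k}\frac{dt}{\sqrt{\operatorname{dist}(t,\mathcal B)}}.\tag{13}$$

The gap $g$ has cancelled.

The intervals in (13) have disjoint interiors and lie in one interval of length $M$. The set $\{t:\operatorname{dist}(t,\mathcal B)\le u\}$ has measure at most $2|\mathcal B|u$. By decreasing rearrangement, the integrals sum to at most

$$\int_0^M\sqrt{2|\mathcal B|/v}\,dv=\sqrt{8|\mathcal B|M}\le\sqrt{72r^3R}.$$

So the remaining indices contribute at most $24\sqrt{\mu/\nu}\,r^{3/2}R$.

*Step 4: summation.* Inserting (11) and Steps 2 and 3 into (9), we obtain

$$\sum_k\|X^{k+1}-X^k\|_F\le l\sqrt{\mu/\nu}\,\big[(2+6\sqrt2)M+24r^{3/2}R\big]\le(30+18\sqrt2)\sqrt{\mu/\nu}\;l\,r^{3/2}R\le\Lambda .$$

(iii) By (ii), $X^k$ converges to some $X^*$, and (5) gives $S^k\to Y$. Take a subsequence along which $U$, $V$ and $s$ converge, say $s\to s^*$. The limits of $U$ and $V$ give an SVD of $X^*$ and diagonalize $Y$ with diagonal $s^*\ge0$.

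If $\sigma_a(X^*)>0$, then eventually

$$s_a=x_a'+p\lambda(x_a)(x_a')^{p-1},\tag{14}$$

so $s_a^*=\psi(\sigma_a(X^*))$. If $\sigma_a(X^*)=0$, we pass to the limit in $s_a\le\omega_a\le\Omega(x_a',x_a)$, which holds by Lemma 2.2(ii). This gives $s_a^*\le\chi(0)$.

(iv) At step $k$, set $\hat s_a=\psi(x_a')$ if $x_a'>0$. Otherwise set $\hat s_a=s_a$, which is at most $\Omega(0,x_a)\le\chi(0)$. Then $X^{k+1}$ is critical for $U\operatorname{Diag}(\hat s)V^H$.

If $x_a'>0$, then (14) holds, $x_a'\ge\vartheta(R)$, and $|x_a^p-(x_a')^p|\le(x_a')^{p-1}|x_a-x_a'|$. Hence

$$|\hat s_a-s_a|=p(x_a')^{p-1}|\lambda(x_a')-\lambda(x_a)|\le K|x_a'-x_a|.$$

Lemma 2.1 and (5) give $\rho(X^{k+1})\le(\nu+K)\|X^{k+1}-X^k\|_F$. Now apply (ii). □

**Remark 3.4.** The proofs of (i)–(iii) use only that $\lambda$ is positive, continuous, nonincreasing and convex. So these assertions hold, with the same constant, for the loss in (1) and any penalty $\tau\sum_a\phi(\sigma_a^p(X))$ for which $\phi'$ has these four properties on $[0,\infty)$. One takes $\lambda(x)=\tau\phi'(x^p)$. This covers the proximal gradient method for Schatten-$p$ denoising, where $\phi(t)=t$. It also covers reweighted nuclear norm denoising [3] with the logarithmic, Geman and exponential penalties.

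### 3.3 The tensor IRSpM algorithm

For $\mathcal Y\in\mathbb R^{n_1\times n_2\times n_3}$, the t-IRSpM algorithm [1, Algorithm 3] takes the discrete Fourier transform along the third mode and runs (2) on each frontal slice $\overline Y^{(i)}$. Let $\mathcal X_k$ be the tensor whose Fourier slices are the $k$-th iterates $\overline X_k^{(i)}$.

**Theorem 3.5.** *Let the parameters be as in Theorem 3.3, and let $l=\min\{n_1,n_2\}$. Let $R$ bound the spectral norms of all $\overline Y^{(i)}$ and $\overline X_0^{(i)}$, and let $r\le l$ bound the ranks of all $\overline X_k^{(i)}$. Then*

$$\sum_{k=0}^\infty\|\mathcal X_{k+1}-\mathcal X_k\|_F\le56\sqrt{\frac{\mu\,n_3}{\mu-1}}\;l\,r^{3/2}R .$$

*The sequence $\{\mathcal X_k\}$ converges, and each Fourier slice of its limit is critical for the corresponding $\overline Y^{(i)}$.*

*Proof.* Parseval's identity gives $\|\mathcal X_{k+1}-\mathcal X_k\|_F\le n_3^{-1/2}\sum_i\|\overline X_{k+1}^{(i)}-\overline X_k^{(i)}\|_F$. Apply Theorem 3.3 to each slice. □

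## 4 A Lower Bound for the IRSpM Algorithm

In this section, we make IRSpM follow a trajectory of Oja's subspace flow [20] that keeps moving for a time of order $r(l-r)$. The determinant formula below is classical in the study of the Toda lattice [21].

### 4.1 A long trajectory

Fix $1\le r<l$, and put $w=l-r$, $N=rw$ and $A=\operatorname{Diag}(1,\dots,l)$. Define $F(P)=(I-P)AP+PA(I-P)$.

**Lemma 4.1.** *There is a solution of $\dot P=F(P)$, consisting of orthogonal projectors of rank $r$, with $\|F(P(t))\|_F>1/34$ for $0\le t\le N\log4$.*

*Proof.* Let $B\in\mathbb R^{l\times r}$ have entries

$$B_{a+h,a}=\prod_{i=1}^h2^{1-2((r-a)w+i)}\qquad(1\le a\le r,\ 0\le h\le w),$$

and zeros elsewhere. It has rank $r$. Let $P(t)$ be the orthogonal projector onto the range of $e^{tA}B$. Differentiation gives $\dot P=F(P)$. For $\varphi(t)=\log\det(B^Te^{2tA}B)$, we have $\varphi'=2\operatorname{tr}(AP)$ and hence $\varphi''=2\|F(P)\|_F^2$. By the Cauchy–Binet formula,

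$$\varphi(t)=r(r+1)t+\log\sum_{q=0}^Nb_q^2e^{2qt}.$$

Here $b_q$ is the norm of the part of the exterior product of the columns of $B$ whose row indices sum to $r(r+1)/2+q$. Therefore $\|F(P(t))\|_F^2$ is twice the variance of $q$ under the weights $b_q^2e^{2qt}$.

To estimate $b_q$, expand the exterior product. The terms contributing to $b_q$ are indexed by $(h_1,\dots,h_r)\in\{0,\dots,w\}^r$ with $\sum_ah_a=q$. Each is a vector of norm $0$ or $1$, multiplied by $\prod_{i\in H}2^{1-2i}$, where

$$H=\bigcup_a\{(r-a)w+i:1\le i\le h_a\}.$$

The set $H$ has $q$ elements and determines the tuple. The set $H=\{1,\dots,q\}$ occurs, with $h_1\le\dots\le h_r$. Its row indices $a+h_a$ are distinct, so its term has norm $2^{-q^2}$. The sum of the coefficients over all $q$-element sets of positive integers is

$$2^{-q^2}\prod_{i=1}^q(1-4^{-i})^{-1}\le\tfrac32\,2^{-q^2}.$$

By the triangle inequality, $b_q=\theta_q2^{-q^2}$ with $\theta_q\in[1/2,3/2]$.

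For $z=t/\log4\in[0,N]$, the weights are proportional to $\theta_q^24^{-(q-z)^2}$. These numbers sum to at most $\frac94\cdot\frac83=6$. For two consecutive integers in $[0,N]$ enclosing $z$, their product is at least $1/64$. The variance is at least the product of the two corresponding probabilities, hence at least $48^{-2}$. Thus $\|F(P(t))\|_F\ge\sqrt2/48>1/34$. □

### 4.2 The number of iterations

**Theorem 4.2.** *Let $0<p\le1$, $\mu>1$, $\tau=1/2$, $\varepsilon=1/16$ and $1\le r<l$. For all sufficiently small $\delta>0$, depending on $p,\mu,l,r$, there are real $l\times l$ matrices $Y,X^0$ with $R\le2$ such that every iterate of (2) has rank $r$ and*

$$\|X^{k+1}-X^k\|_F>\delta,\qquad \rho(X^k)>(\mu-1)\delta\qquad\text{for }0\le k\le\frac{r(l-r)}{26\,\delta}.$$

*In particular, the length of the sequence exceeds $r(l-r)/26$.*

*Proof.* We begin with three scalar facts.

- Since $\lambda(1)=8/17$, we have $\vartheta(1)<1$. Hence $T(\nu t+\psi(t),t)=t$ for $t\ge1$.
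- For $t\ge1$,
$$\psi'(t)=1-\frac{\tau p\,(1+(1-p)\varepsilon t^{-p})}{t^2(1+\varepsilon t^{-p})^2}\ge\frac12.$$
- Since $\lambda(0)=8$ and $\frac\mu2t^2+8t^p\ge2t$ for all $t\ge0$, we have $T(\omega,0)=0$ for $\omega\le2$.

Let $y=\psi(1)<3/2$ and $0<\zeta\le1/(2l)$. With $P(t)$ from Lemma 4.1, take

$$Y=yI+\zeta A,\qquad X^0=P(0).$$

Then $R\le2$. We claim that $X^k$ is symmetric, with $r$ eigenvalues in $[1,\bar t\,]$ and all others zero, where $\bar t=1+2\zeta l$.

Assume this for $X^k$. The matrix $\nu X^k+Y$ is positive definite, so $U=V$ in (2). Weyl's inequality gives $y\le\omega_a-\nu x_a\le y+\zeta l\le2$. Hence $x_a'=0$ for $a>r$. For $a\le r$, monotonicity of $T$ and $\psi(\bar t)\ge y+\zeta l$ give

$$1=T(\nu+y,1)\le x_a'\le T(\nu\bar t+\psi(\bar t),\bar t)=\bar t.$$

This proves the claim by induction.

Let $P_k$ be the orthogonal projector onto the range of $X^k$. Below, the constants in $O(\cdot)$ do not depend on $k$ or $\zeta$. We have

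$$\nu X^k+Y=(yI+\nu P_k)+\big(\zeta A+\nu(X^k-P_k)\big).$$

The first summand has two eigenvalues, at distance $\nu$. The second is $O(\zeta)$, and $X^k-P_k$ commutes with $P_k$. First-order perturbation of the spectral projector for the $r$ largest eigenvalues [22, Chapter II] gives

$$P_{k+1}=P_k+\frac\zeta\nu F(P_k)+O(\zeta^2).$$

This is Euler's scheme for $\dot P=F(P)$, with local error $O(\zeta^2)$. By the discrete Gronwall inequality, $P_k=P(k\zeta/\nu)+O(\zeta)$ for $k\zeta/\nu\le N\log4$. For these $k$, Lemma 4.1 gives $\|F(P_k)\|_F\ge1/34-O(\zeta)$.

Next, $X^{k+1}=P_{k+1}+P_{k+1}(X^{k+1}-P_{k+1})$, and both $(I-P_k)P_{k+1}$ and $X^{k+1}-P_{k+1}$ are $O(\zeta)$. Therefore

$$(I-P_k)(X^{k+1}-X^k)P_k=\frac\zeta\nu(I-P_k)AP_k+O(\zeta^2).$$

Counting also the transposed block, we obtain for small $\zeta$

$$\|X^{k+1}-X^k\|_F\ge\frac\zeta\nu\|F(P_k)\|_F-O(\zeta^2)>\frac{\zeta}{35\nu}.$$

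If $X^k$ is critical for $\hat Y$, then $\hat Y$ commutes with $P_k$. Comparing off-diagonal blocks gives $\rho(X^k)\ge\zeta\|F(P_k)\|_F>\zeta/35$. Finally, choose $\zeta=35\nu\delta$ and note that $(\log4)/35>1/26$. □

## 5 Conclusion

In this paper, we have shown that IRSpM for log-$S_p$ denoising, with fixed data and exact thresholding, converges from every initial point along a path of explicitly bounded length. Fix $\mu$ and $p$, and let $R\le2$ and $r\le l/2$. For small $\delta$, the worst-case number of iterations needed to reach a step of size $\delta$, over all data, initial points and $\tau,\varepsilon$, lies between constant multiples of $lr/\delta$ and $lr^{3/2}/\delta$. For bounded rank it is therefore $\Theta(l/\delta)$. We have not removed the remaining factor $\sqrt r$, and we do not know whether the factor $\sqrt{\mu/(\mu-1)}$ is necessary as $\mu\to1$.

## References

[1] J. Lu, L. Huang, X. Liu, N. Xie, Q. Jiang, and Y. Zou. 3D Poissonian image deblurring via patch-based tensor logarithmic Schatten-$p$ minimization. *Inverse Problems*, 2024. doi:10.1088/1361-6420/ad40c9.

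[2] Y. Xie, S. Gu, Y. Liu, W. Zuo, W. Zhang, and L. Zhang. Weighted Schatten $p$-norm minimization for image denoising and background subtraction. *IEEE Transactions on Image Processing*, 25(10), 2016.

[3] C. Lu, J. Tang, S. Yan, and Z. Lin. Nonconvex nonsmooth low rank minimization via iteratively reweighted nuclear norm. *IEEE Transactions on Image Processing*, 25(2), 2016.

[4] Z. Lu, Y. Zhang, and J. Lu. $\ell_p$ regularized low-rank approximation via iterative reweighted singular value minimization. *Computational Optimization and Applications*, 68(3), 2017.

[5] T. Sun, H. Jiang, and L. Cheng. Convergence of proximal iteratively reweighted nuclear norm algorithm for image processing. *IEEE Transactions on Image Processing*, 26(12), 2017.

[6] H. Wang, Y. Wang, and X. Yang. Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713, 2024.

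[7] W. Shen, L. Zhu, Y. Hu, C. Li, and X. Yang. Dynamic proximal gradient algorithms for Schatten-$p$ quasi-norm regularized problems. arXiv:2603.00333, 2026.

[8] A. Prater-Bennette, L. Shen, and E. E. Tripp. The proximity operator of the log-sum penalty. *Journal of Scientific Computing*, 93, 2022.

[9] W. Wang, J. Zhang, Y. Yan, Z. Zhang, P. Qiu, et al. Nonconvex singular-value shrinkage for low-rank image denoising: global linear convergence and oracle error bounds. arXiv:2612.06100, 2026.

[10] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 202, 2023.

[11] D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici*, 127, 2021.

[12] S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Mathematics of the USSR-Sbornik*, 10, 1970.

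[13] M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Mathematics of Computation*, 34, 1980.

[14] A. Novick-Cohen and R. L. Pego. Stable patterns in a viscous diffusion equation. *Transactions of the American Mathematical Society*, 324, 1991.

[15] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[16] C. Lu, C. Zhu, C. Xu, S. Yan, and Z. Lin. Generalized singular value thresholding. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2015.

[17] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[18] W. Zuo, D. Meng, L. Zhang, X. Feng, and D. Zhang. A generalized iterated shrinkage algorithm for non-convex sparse coding. In *IEEE International Conference on Computer Vision*, 2013.

[19] A. S. Lewis and H. S. Sendov. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13(3), 2005.

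[20] W.-Y. Yan, U. Helmke, and J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks*, 5(5), 1994.

[21] J. Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. In *Dynamical Systems, Theory and Applications*, Lecture Notes in Physics 38. Springer, 1975.

[22] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.
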